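# Audit the Ties: Minimax Evaluation of Many Annotators from Few Gold Labels under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator's error rate is usually estimated by checking some of that annotator's labels against gold. When each comparison goes to at most one annotator, the cost of this approach grows linearly with the number $K$ of annotators. We ask whether it has to. We use the symmetric flip model of Xie, Ma and Wang (2026), with a known comparison distribution and arbitrary instance-dependent flip probabilities in $[0,1/2]$. We optimize over all estimators and all adaptive routing and auditing designs. (1) Given a preference model with $L^2$ error at most $\delta$, we determine the minimax risk up to constants. For $\delta>0$ this requires bounded logits and a nonatomic comparison distribution. (2) For $\delta=0$, we find the exact leading constant as the gold budget per annotator grows. (3) We determine the minimax rate under an unknown linear Bradley–Terry model of fixed dimension, with regular features and annotators who beat chance on average. In that model, order $\zeta^{-2}$ gold labels *in total* are necessary and sufficient for root mean squared error $\zeta$, for every $K$, given enough unaudited labels. Augmented inverse-propensity weighting needs order $K\zeta^{-2}$. The optimal designs concentrate their audits on comparisons whose two responses are nearly tied.

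## 1 Introduction

### 1.1 Motivation and Challenge

Xie, Ma and Wang (2026) study a preference pipeline in which each comparison is routed to at most one of $K$ annotators, who may flip the latent preference. A few labels are then audited against gold. To estimate the marginal error rate $\rho_k$ of annotator $k$, they combine a Neyman-style audit rule with an augmented inverse-propensity weighted (AIPW) estimator. With $m$ gold labels, the mean squared error is of order $K/m$. It cannot vanish unless the typical annotator is audited many times.

Their variance analysis assumes that, given the comparison, the reported label says nothing about whether it is wrong (their condition (2)). Under their symmetric noise model, with a flip probability strictly between 0 and 1, Bayes' rule shows that this holds only at exact ties. Everywhere else, an unaudited label is evidence about its author. This leads to our question:

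> *How many gold labels does it take to evaluate $K$ annotators who never label the same comparison, and where should those labels be spent?*

There are three difficulties. First, the evidence in an unaudited label vanishes near ties, and an annotator's behavior there cannot be extrapolated from other comparisons. Second, reading this evidence requires a preference model, whose errors are amplified near ties. Third, an audit may depend on the reported label and on all earlier data, so a lower bound must cover adaptive designs.

### 1.2 Solution and Contribution

We score annotators against gold near ties and against the preference model elsewhere. No model of the flip probability is fitted. Let $N$, $B$ and $M=m/K$ be the numbers of candidate comparisons, annotations and gold labels per annotator, and let $M_+=\max(M,1)$. Under symmetric noise and a known comparison distribution, we prove the following.

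1. **Minimax risk for a given preference model.** Theorem 1 gives the risk up to constants, as a function of the three budgets and the model error $\delta$. For $\delta=0$ it holds for every comparison distribution. For $\delta>0$ it assumes a nonatomic distribution and bounded logits.

2. **The exact constant.** For $\delta=0$, a nonadaptive design with an unbiased estimator is minimax among all adaptive procedures up to a factor $1+O(M^{-1/3})$ as $M\to\infty$ (Theorem 2).

3. **A gold budget that does not grow with $K$.** Under an unknown, regular, fixed-dimensional Bradley–Terry model (Assumption 1), the minimax risk has order
$$\frac1m+\frac{1}{N^{2/3}M_+^{1/3}}+\frac{\log^2(eB/M_+)}{B}$$
(Theorem 3). Consistent evaluation is therefore possible even when most annotators are never audited.

4. **Separation from existing methods.** In the same model, the AIPW estimator and the Neyman-style audit rule can each lose a polynomial factor (Proposition 1).

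Appendix A reviews earlier work and credits the techniques we use. Appendix B contains the proofs.

## 2 Preliminaries and Problem Setup

### 2.1 Preferences and annotators

A comparison $Z\sim P$ has a latent preference $L^*\in\{-1,+1\}$ with mean $\mu(z)=\mathbb E[L^*\mid Z=z]$. Thus $\mu(z)=0$ is a tie. We take $P$ as known.

Annotator $k$ would report $L_k$, which differs from $L^*$ with probability $\varepsilon_k(Z)$ whatever the value of $L^*$. The function $\varepsilon_k$ is measurable, takes values in $[0,1/2]$, and is otherwise arbitrary. With $\alpha_k=1-2\varepsilon_k$,
$$\mathbb P(L^*=y,L_k=l\mid Z)=\tfrac14(1+y\mu)(1+ly\alpha_k).$$
Consequently
$$\mathbb E[L_kL^*\mid Z]=\alpha_k,\qquad \mathbb E[L_k\mid Z]=\alpha_k\mu. \tag{1}$$
The target is $\rho_k=\mathbb E\,\varepsilon_k(Z)=(1-\mathbb E\alpha_k)/2$. We omit the argument $Z$ when it is clear.

### 2.2 Designs, budgets and risk

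The $n$ comparisons and their potential labels are i.i.d. A *design* sees $Z_1,\dots,Z_n$ and then makes queries of two kinds.

- An *annotation* sends a comparison $i$, not previously sent, to an annotator $A_i$. It reveals $\widetilde L_i=L_{A_i,i}$.
- An *audit* reveals $L_i^*$.

Queries may come in any order, be randomized, and depend on everything observed so far. Let $D_i$ and $G_i$ indicate that comparison $i$ is annotated and audited, respectively. Under every law in the model we require
$$\mathbb E\sum_iD_i\le b,\qquad \mathbb E\sum_iG_i\le m,$$
where $K\le b\le n$ and $0\le m\le b$. Put $(N,B,M)=(n,b,m)/K$, so that $M_+\le B\le N$.

The limit of one annotator per comparison comes from the routing program of Xie et al. It matters here, since otherwise one gold set could be shown to everyone.

The risk of a procedure is $K^{-1}\sum_k\mathbb E(\widehat\rho_k-\rho_k)^2$. The minimax risk is the infimum of the worst-case risk over designs and estimators. All our upper bounds also hold for each $k$ separately.

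## 3 Method

Sections 3.1 and 3.2 start from a working preference model $f$ with values in $[-1,1]$, intended to approximate $\mu$. Section 3.3 learns such a model within the budget.

### 3.1 Tie-focused routing and auditing

Fix a threshold $t>0$ and write
$$f_t=\max(|f|,t),\qquad F(t)=P(|f|<t).$$
Independently for each comparison, draw $A_i$ uniformly and send the comparison with probability
$$s(z)=\begin{cases}\min\Big\{1,\dfrac{M}{2NF(t)}\Big\},&|f(z)|<t,\\[2ex] \min\Big\{1,\dfrac{B}{2N|f(z)|\,\mathbb E f_t^{-1}}\Big\},&|f(z)|\ge t.\end{cases}$$
Audit a sent comparison exactly when $|f|<t$. In expectation this uses at most $m/2$ audits and $(m+b)/2\le b$ annotations. Motivated by (1), define
$$\widehat\rho_k=\frac12-\frac1{2N}\sum_{i:\,A_i=k,\,D_i=1}\frac{\widetilde L_i\,w_i}{s(Z_i)},\qquad w_i=\begin{cases}L_i^*,&|f(Z_i)|<t,\\ 1/f(Z_i),&|f(Z_i)|\ge t.\end{cases}\tag{2}$$
If $M<1$, comparisons with $|f|<t$ are not sent at all.

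### 3.2 Information-optimal design

To obtain the best constant, we let the two kinds of evidence overlap. Send a comparison to a uniformly chosen annotator with probability $s(z)$, and audit a sent comparison with probability $r(z)/s(z)$. Call $(s,r)$ *feasible* if $0\le r\le s\le1$, $\mathbb Es\le b/n$ and $\mathbb Er\le m/n$. Define
$$I_{s,r}=sf^2+r(1-f^2),\qquad W=\min_{(s,r)\text{ feasible}}\mathbb E\,[1/I_{s,r}].\tag{3}$$
In words, an unaudited label supplies $f^2$ units of information, and an audit raises this to one unit.

Let $R_i=L_i^*$ if comparison $i$ is audited, and $R_i=f(Z_i)$ otherwise. The estimator is
$$\widehat\rho_k=\frac12-\frac1{2N}\sum_{i:\,A_i=k,\,D_i=1}\frac{\widetilde L_iR_i}{I_{s,r}(Z_i)}.\tag{4}$$

### 3.3 Learning the preference model

Suppose $\mathbb P(L^*=1\mid Z)=\sigma(\theta^\top X)$, where $\sigma$ is the sigmoid and $X=X(Z)\in\mathbb R^d$ is a known feature difference. Then $\mu=\mu_\theta:=\tanh(\theta^\top X/2)$. Let $\theta$ lie in $\Theta=\{\theta_{\min}\le\|\theta\|\le\theta_{\max}\}$.

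An error in the length of $\theta$ changes the ratio $\mu/f$ only slightly. An error in its direction moves the ties, where this ratio is unstable. We therefore use the noisy labels to refine the direction. Set
$$t=\max\{m^{-1/2},\ (M_+/N)^{1/3},\ (M_+/B)^{1/2}\}.\tag{5}$$
Take three disjoint blocks of $n'=\lfloor n/3\rfloor$ comparisons. The constants $c_1,C_1$ below are specified in Appendix B.4.

**Stage 1: pilot.** Annotate and audit $\lfloor m/3\rfloor$ comparisons from the first block. Maximize the likelihood of their gold labels over $\|\theta\|\le\theta_{\max}$. Let $\widehat\theta$ be a point of $\Theta$ nearest to the maximizer.

**Stage 2: locate the ties.** Let $\Pi$ project onto $\widehat\theta^{\perp}$, and put $V=\Pi X$. In the second block, use only comparisons in the band $\mathcal B=\{|\widehat\theta^\top X|\le t\}$. Send and audit them as in Section 3.2, with
$$s=\min\{1,b/(C_1nt)\},\qquad r=m/(C_1nt).$$
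Summing over the band, compute
$$U=\frac1{n't}\sum_i V_i\widetilde L_i\Big(\frac{D_i}{s}-\frac{G_i}{r}L_i^*\mu_{\widehat\theta}(Z_i)\Big),\qquad \widehat H=\frac1{2n't}\sum_i\frac{G_i}{r}\widetilde L_iL_i^*\,V_iV_i^\top .$$
Working on $\widehat\theta^\perp$, raise the eigenvalues of $\widehat H$ to at least $c_1$, and call the result $\widetilde H$. Project $\widetilde H^{-1}U$ onto the ball of radius $\theta_{\max}$ to obtain $\widehat\Delta$. Set $\widetilde\theta=\widehat\theta+\widehat\Delta$. If $d=1$, take $\widehat\Delta=0$.

**Stage 3: evaluate.** Apply Section 3.1 to the third block, with $f=\mu_{\widetilde\theta}$, threshold $t$, and budgets $b/3$ and $m/3$.

## 4 Theoretical Investigation

Section 4.1 treats a given preference model, and Section 4.2 an unknown one. Section 4.3 shows where existing methods lose efficiency.

### 4.1 Evaluation with a given preference model

Let $\mathcal R(f,\delta)$ be the minimax risk over all $\mu$ with $\|\mu-f\|_{L^2(P)}\le\delta$ and all flip probabilities. Both $f$ and $\delta$ are known. Define
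$$\Psi(t)=\frac{F(t)^2}{M_+}+\frac{(\mathbb Ef_t^{-1})^2}{B}+\Big(\frac1N+\delta^2\Big)\mathbb Ef_t^{-2}.$$

**Theorem 1** (Minimax risk). *There are universal constants $c,C>0$ with the following properties.*

*(a) For every $t>0$, the procedure of Section 3.1 has worst-case risk at most $C\Psi(t)$.*

*(b) For every $P$ and $f$, if $\delta=0$ then $\mathcal R(f,0)\ge c\inf_t\Psi(t)$.*

*(c) If $\delta>0$, $P$ is nonatomic and $|f|\le1-\lambda$ with $\lambda>0$, then $\mathcal R(f,\delta)\ge c\lambda^2\inf_t\Psi(t)$.*

The usual auditing risk $1/M_+$ is thus multiplied by the *squared* mass of near-ties. The other terms pay for reading unaudited labels. In the setting of (c), a model error $\delta$ has the same effect, up to constants, as capping the pool at $\delta^{-2}$ comparisons per annotator.

The proof of (a) uses symmetry only through the bound $\|\mathbb E[L_k\mid Z]-\alpha_kf\|_{L^2(P)}\le\delta$. So $\delta$ can also absorb a limited amount of asymmetric noise.

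**Theorem 2** (Exact constant). *Let $\delta=0$ and $m>0$. For every $P$ and $f$, the minimum in (3) is attained, and*
$$\big(1-CM^{-1/3}\big)\frac{W}{4N}\ \le\ \mathcal R(f,0)\ \le\ \frac{W}{4N},$$
*where $C$ is universal. The upper bound is achieved by the unbiased estimator (4) with a minimizing $(s,r)$.*

The optimal design in Theorem 2 never looks at a label before deciding to audit it. With a correct preference model, post-label and sequential decisions therefore give no first-order minimax gain as $M\to\infty$.

**Corollary 1** (Cube-root law). *Let $\delta=0$ and $b=n$. Fix $P$ and $f$, and suppose $f(Z)$ has a bounded density $p$ that is continuous and positive at zero. If $M\to\infty$ and $m/n\to0$, then*
$$\mathcal R(f,0)\sim\Big(\frac{4p(0)^4}{3}\Big)^{1/3}\frac{K}{n^{2/3}m^{1/3}}.$$
*This is attained by sending every comparison and auditing with probability*
$$r=\frac{\big(\tau\sqrt{1-f^2}-f^2\big)_+}{1-f^2},$$
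*where $\tau$ is chosen so that $\mathbb Er=m/n$.*

This audit probability is zero outside a shrinking band around the ties. The design therefore violates the positivity condition that AIPW requires.

### 4.2 Evaluation with an unknown preference model

**Assumption 1** (Regular linear preferences).

*(i) $\mu=\mu_\theta$ for some $\theta\in\Theta$, where $0<\theta_{\min}<\theta_{\max}$.*

*(ii) $\|X\|\le1$. The vector $X$ has a density that is at most $C_0$ everywhere and at least $c_0>0$ on the ball of radius $r_0>0$ about the origin.*

*(iii) $\bar\alpha(z):=K^{-1}\sum_k\alpha_k(z)\ge\alpha_{\min}$ for all $z$, where $\alpha_{\min}\in(0,1/4]$.*

Let $\mathcal R_{\rm BT}$ be the minimax risk over all $\theta$ and flip probabilities satisfying Assumption 1. Whenever this assumption is in force, implied constants depend only on $d$ and the constants in it. They do not depend on $K,n,b$ or $m$.

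**Theorem 3** (Unknown preferences). *Under Assumption 1, for $m\ge1$,*
$$\mathcal R_{\rm BT}\asymp\frac1m+\frac1{N^{2/3}M_+^{1/3}}+\frac{\log^2(eB/M_+)}{B}.$$
*For $m\ge3$, the procedure of Section 3.3 attains this rate.*

Not knowing the preferences costs $1/m$, where $m$ is the *total* gold budget. The whole workforce shares this cost.

**Corollary 2** (Gold complexity). *Under Assumption 1, for every $K$ and $\zeta\in(0,1/2]$, risk $O(\zeta^2)$ is attainable with*
$$m\asymp\zeta^{-2},\qquad B\asymp\zeta^{-2}\log^2(1/\zeta),\qquad N\asymp\zeta^{-3}.$$
*The order of $m$ is necessary. When $m\le K$, the orders of $B$ and $N$ are necessary too.*

This follows by comparing each term in Theorem 3 with $\zeta^2$.

### 4.3 Limits of inverse weighting and Neyman-style auditing

Let $q(k\mid z)$ and $\pi(z,k,l)$ be positive routing and audit propensities, applied independently across comparisons. The AIPW estimator has the form
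$$\frac1n\sum_{i=1}^n\Big[\frac{\mathbf 1\{A_i=k\}\,G_i\,\mathbf 1\{\widetilde L_i\ne L_i^*\}}{q(k\mid Z_i)\,\pi(Z_i,k,\widetilde L_i)}+h_k(Z_i,A_i,\widetilde L_i,G_i)\Big],\tag{6}$$
where we take the augmentation $h_k$ to be fixed or fitted on independent data.

**Proposition 1.** *Under Assumption 1, the following hold even if $\theta$ is known.*

*(a) When $\varepsilon_k\equiv1/4$ for all $k$, every estimator of the form (6) that meets the gold budget has risk $\gtrsim1/M$.*

*(b) Suppose a design always satisfies $\mathbb P(G_i=1\mid Z_i)\le\Lambda m/n$, where $\Lambda\ge1$. Then every estimator has worst-case risk $\gtrsim\Lambda^{-1}\min\{(NM)^{-1/2},N^{-2/3}\}$.*

Xie et al. audit with probability proportional to $\sqrt{\widehat\varepsilon_k(1-\widehat\varepsilon_k)}$ and clip $\widehat\varepsilon_k$ to $[10^{-3},1-10^{-3}]$. When every comparison is annotated, their rule satisfies (b) with $\Lambda=16$.

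## 5 Comparisons

The comparisons here are analytic. Table 1 specializes our results to $b=n$ and $M\ge1$. Its third and fourth rows follow from Theorem 1 and the estimates (10) in Appendix B.4.

**Table 1:** Worst-case risk when $b=n$, $M\ge1$ and the features satisfy Assumption 1.

| Preference model | Procedure | Risk |
|---|---|---|
| Known $\mu_\theta$ | AIPW, any propensities | $\gtrsim 1/M$ |
| Known $\mu_\theta$ | Neyman-style audits, any estimator | $\gtrsim\min\{(NM)^{-1/2},N^{-2/3}\}$ |
| Known $\mu_\theta$ | Minimax | $\asymp N^{-2/3}M^{-1/3}$ |
| Within $\delta$ of a known $\mu_\theta$ | Minimax | $\asymp\min\{1/M,\ (N^{-1}+\delta^2)^{2/3}M^{-1/3}\}$ |
| Unknown $\theta$ | Minimax | $\asymp 1/m+N^{-2/3}M^{-1/3}$ |

**Result 1: both the estimator and the audit rule matter.** Take $M=N^{1/3}$ and $K\ge N^{4/9}$. AIPW has risk at least of order $N^{-1/3}$. Neyman-style audits force risk at least of order $N^{-2/3}$. The minimax rate is $N^{-7/9}$, even with $\theta$ unknown.

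**Result 2: the preference model must be accurate enough.** In the fourth row, the minimax risk is $o(1/M)$ exactly when $M/N\to0$ and $M\delta^2\to0$.

**Result 3: the gain is visible at finite budgets.** Let $\mu=f$ be uniformly distributed on $[-1,1]$, with $\varepsilon_k\equiv1/4$, $b=n$ and $m/n=1/1400$. AIPW with uniform routing, Neyman audits and the oracle noise model has variance $3/(16M)=262.5/N$. The choice $s=1$, $I_{s,r}=\max(f^2,0.01)$ is feasible and has $\mathbb E[1/I_{s,r}]=19$. Estimator (4) then has mean squared error at most $4.75/N$.

## 6 Discussion

Under symmetric noise, gold labels serve two purposes in annotator evaluation. They calibrate the preference model, which is a shared cost. They also reveal behavior near ties, which is an individual cost confined to a small set of comparisons. The designs above balance these uses at the minimax rate.

The results have limits. Symmetry is a substantive assumption: an annotator who simply reports the sign of $f$ violates it and can be overrated, so we make no claim about strategic behavior. Theorem 1 needs a known bound $\delta$. Theorem 3 does not determine the dependence on $d$. Budgets are met in expectation, and we have not tested the procedures on human annotations.

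## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*.

Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. In *COLT*.

Chaudhuri, S. and Courtade, T. A. (2025). Private estimation when data and privacy demands are correlated. In *FORC*.

Chen, Y. T., Lu, S., Li, S., Guo, M., and Li, S. (2026). Efficient inference for noisy LLM-as-a-judge evaluation. *arXiv:2601.05420*.

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28.

Dong, W., Saar-Tsechansky, M., and Geva, T. (2025). A machine learning framework for assessing experts' decision quality. *Management Science*. doi:10.1287/mnsc.2021.03357.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

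Gao, H., Hu, J., Liu, P., and Zhou, W. (2026). Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. *arXiv:2611.15197*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Goel, N. and Faltings, B. (2019). Deep Bayesian trust: A dominant and fair incentive mechanism for crowd. In *AAAI*.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80:2105–2152.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042.

Khetan, A., Lipton, Z. C., and Anandkumar, A. (2018). Learning from noisy singly-labeled data. In *ICLR*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

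Liu, Y. and Chen, Y. (2017). Machine-learning aided peer prediction. In *EC*.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. *arXiv:2101.07781*.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Wang, Y.-X., Agarwal, A., and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. In *ICML*.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60:63–69.

Xie, Z., Ma, X., and Wang, J. (2026). Correct, route, calibrate: Efficient preference optimization from noisy, heterogeneous human feedback. In *NeurIPS*.

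Zrnic, T. and Candès, E. J. (2024). Active statistical inference. In *ICML*.

## A Related Work

**Design-aware evaluation.** Our estimand and pipeline come from Xie et al. (2026), whose estimator builds on Robins et al. (1994). Related work optimizes the augmentation or the audit propensities (Zrnic and Candès, 2024; Chen et al., 2026; Gao et al., 2026). These methods do not need symmetric noise. Their efficiency bounds do not use the restriction $\mathbb E[L_k\mid Z]=\mu\,\mathbb E[L_kL^*\mid Z]$, which is the source of our faster rates.

**Evaluating workers with little gold.** Dawid and Skene (1979) and Goel and Faltings (2019) use items shared between workers. Scoring singly labeled items against a learned model is also an existing idea. Khetan et al. (2018) use it for instance-independent confusion matrices, Liu and Chen (2017) for incentives, and Dong et al. (2025) for expert assessment with scarce ground truth. We know of no earlier minimax result or optimal audit design for our setting, with its unrestricted flip functions.

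**Irregular estimation.** Dividing a label by $\mu$ is Warner's (1965) randomized-response correction, with the latent preference as the randomizing device. Denominators near zero lead to trimming and slow rates (Khan and Tamer, 2010), including the cube-root rate of Graham and Powell (2012). The case $K=1$, $m=\delta=0$, $b=n$ of Theorem 1 is a version of that known trade-off. Switching estimators at a threshold follows Wang et al. (2017). Ma et al. (2021) and Chaudhuri and Courtade (2025) give related finite-sample minimax formulas when the information in each observation is fixed in advance. Here that information is purchased adaptively under two budgets, and the denominator may be unknown.

**Proof techniques.** We use least favorable one-dimensional families (Donoho, 1994), random-sign mixtures (Robins et al., 2009; Balakrishnan et al., 2023), a design optimality condition in the style of Kiefer and Wolfowitz (1960), and sampling near an estimated boundary (Balcan et al., 2007).

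## B Proofs

### B.1 A lower bound for adaptive designs

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar $u$ has a smooth prior density on a compact interval that vanishes at the endpoints and has Fisher information $\mathcal I_0$. Suppose the data follow a regular model with Fisher information $\mathcal I(u)$. Then every estimator of $u$ has Bayes squared error at least $1/(\mathbb E\,\mathcal I(u)+\mathcal I_0)$. The density $\frac{15}{16h}(1-u^2/h^2)^2$ on $[-h,h]$ has $\mathcal I_0=10/h^2$.

Fix a bounded function $g\ge0$ with $\mathbb Eg>0$. We consider two families indexed by $u\in[-h,h]^K$.

- **Family (S).** Here $\mu=f$ and $\alpha_k=\alpha_0+u_kg$. The function $\alpha_0$ is fixed, and $0\le\alpha_k\le a<1$ for all $u$.
- **Family (H).** Here $|f|\le1-\lambda$, $g\le1$, $h\le\lambda/4$, and
$$\mathbb P(L^*=y,L_k=l\mid Z)=\tfrac14\big[(1+yf)(1+ly/2)+ly\,u_kg\big].$$

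Family (H) is auxiliary, and its noise is not symmetric. In both families, $\rho_k=\mathbb P(L_k\ne L^*)$ equals a constant minus $u_k\mathbb Eg/2$.

**Lemma 1.** *For any design and estimator, the supremum of the risk over $u$ is at least*
$$\frac{(\mathbb Eg)^2}{4(J+10/h^2)}.$$
*In family (S),*
$$J=\sup_u\frac{1}{K(1-a)^3}\,\mathbb E_u\sum_ig(Z_i)^2D_i\big\{f(Z_i)^2+G_i(1-f(Z_i)^2)\big\}.$$
*In family (H), $J=\sup_u 16\lambda^{-2}K^{-1}\mathbb E_u\sum_iG_i$.*

*Proof.* Given the comparisons and the design's random seed, the transcript takes finitely many values. Their probabilities are polynomials in $u$, and the support does not depend on $u$. The model is therefore regular.

The score is a sum of martingale differences, one for each query. So the information $\mathcal I_k(u)$ about $u_k$ is the expected sum of the conditional informations of the answers. By independence across comparisons, the conditional law of an answer depends only on what has been revealed about its own comparison. It involves at most one coordinate of $u$.

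A sign with mean $\nu(u)$ has information $\nu'(u)^2/(1-\nu(u)^2)$. In (S), write $\alpha=\alpha_k$. There are four cases.

| Query | Conditional mean | Information |
|---|---|---|
| Annotation first | $\alpha f$ | $g^2f^2/(1-\alpha^2f^2)$ |
| Audit after label $l$ | $(f+l\alpha)/(1+l\alpha f)$ | $g^2(1-f^2)/\{(1-\alpha^2)(1+l\alpha f)^2\}$ |
| Audit first | $f$ | $0$ |
| Annotation after gold $y$ | $y\alpha$ | $g^2/(1-\alpha^2)$ |

Every denominator in the last column is at least $(1-a)^3$. Summing over queries gives $K^{-1}\sum_k\mathcal I_k\le J$.

In (H), neither marginal depends on $u$, so the first query on a comparison has zero information. Each joint probability is at least $\lambda/16$ and has derivative at most $1/4$ in absolute value. The score of a second query is therefore at most $4/\lambda$ in absolute value. A second query requires $G_i=1$, so again $K^{-1}\sum_k\mathcal I_k\le J$.

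Give the $u_k$ independent priors of the form above. Apply van Trees to $u_k$ conditionally on the other coordinates. Then average over those coordinates and over $k$, using Jensen's inequality. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Consider $1-2\widehat\rho_k$ as an estimator of $\mathbb E\alpha_k$. By (1), its bias is
$$\mathbb E\big[\alpha_k(\mu-f)/f;\ |f|\ge t\big].$$
If $M<1$, there is an additional bias of magnitude at most $F(t)$.

The estimator is a sum of independent terms. Its variance is at most $N^{-1}\mathbb E[w^2/s]$, with the expectation restricted to the region that is sampled. Since $1/\min(1,x)\le1+1/x$, the region $|f|\ge t$ contributes at most
$$N^{-1}\mathbb Ef_t^{-2}+2(\mathbb Ef_t^{-1})^2/B.$$
When $M\ge1$, the region $|f|<t$ contributes at most $F(t)/N+2F(t)^2/M$.

For $t\le1$ we have $F(t)\le\mathbb Ef_t^{-2}$, and hence
$$\mathbb E(\widehat\rho_k-\rho_k)^2\lesssim\frac{F(t)^2}{M_+}+\frac{(\mathbb Ef_t^{-1})^2}{B}+\frac{\mathbb Ef_t^{-2}}{N}+\Big(\mathbb E\Big[\frac{|\mu-f|}{|f|};\,|f|\ge t\Big]\Big)^2.\tag{7}$$
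This derivation did not use $K\le b\le n$. By Cauchy–Schwarz, the last term is at most $\delta^2\mathbb Ef_t^{-2}$.

For $t>1$ we have $F(t)=1$, and the risk is $\lesssim1/N+1/M_+\lesssim F(t)^2/M_+$. This proves (a).

**Reduction of the lower bound.** Put $v=1/N+\delta^2$ and $t_1=(M_+/B)^{1/2}$. The map $t\mapsto t^4\mathbb Ef_t^{-2}$ is continuous and increases from $0$ to $\infty$. Choose $t_2$ at which it equals $M_+v$. Define
$$g_1=t_1/f_{t_1},\qquad g_2=t_2^2/f_{t_2}^2,\qquad \Psi_j=(\mathbb Eg_j)^2/M_+.$$
Then $0<g_j\le1$ and $F(t_j)\le\mathbb Eg_j$. Also,
$$\Psi_1=(\mathbb Ef_{t_1}^{-1})^2/B,\qquad \Psi_2=v\,\mathbb Ef_{t_2}^{-2},$$
and
$$g_1^2f^2\le M_+/B,\qquad \mathbb E[g_2^2f^2]\le M_+v.\tag{8}$$
The last two terms of $\Psi(t)$ are nonincreasing in $t$. Thus $\Psi(\max(t_1,t_2))\le3\max(\Psi_1,\Psi_2)$. It suffices to bound the risk below by a multiple of each $\Psi_j$.

**The bound $\Psi_1$.** Use (S) with $\alpha_0=1/2$, $h=1/4$, $a=3/4$ and $g=g_1$. By (8) and the budgets, $J\le64(M_++M)$. Lemma 1 gives risk $\gtrsim\Psi_1$.

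**The bound $\Psi_2$ when $\delta^2\le1/N$.** Use the same family with $g=g_2$. By (8) and $D_i\le1$,
$$J\le64(NM_+v+M)\le192M_+.$$
The risk is therefore $\gtrsim\Psi_2$. This completes (b).

**The bound $\Psi_2$ when $\delta^2>1/N$.** Take $g=g_2$ and $h=\lambda/(8\sqrt{M_+})$. We show that family (H) is a limit of mixtures of admissible laws.

Since $P$ is nonatomic, we can partition the comparison space into finitely many cells of mass at most $\omega$. Let $\xi(z)$ be constant on each cell, with independent uniform signs across cells. For fixed $u$, set
$$\mu=f+4hgf\xi,\qquad \alpha_k=\tfrac12+u_kg-\frac{u_k}{4h}\,\xi .$$
Then $|\mu|\le1-\lambda/2$ and $\alpha_k\in[1/8,7/8]$. By (8) and $v\le2\delta^2$,
$$\|\mu-f\|_{L^2(P)}^2\le32h^2M_+\delta^2\le\delta^2.$$
So each realization of $\xi$ gives an admissible law.

At each $z$, the averages of $\mu$, $\alpha_k$ and $\alpha_k\mu$ over $\xi$ are $f$, $\tfrac12+u_kg$ and $f/2$. These are the three moments that determine the law in (H).

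With probability at least $1-n^2\omega$, the comparisons fall in distinct cells, and their signs are then independent. The law of the transcript under the mixture is thus within total variation distance $n^2\omega$ of its law under (H). The targets differ by at most $|\int\xi\,dP|/8$, and $\mathbb E_\xi(\int\xi\,dP)^2\le\omega$.

Fix a procedure that meets the budgets on the admissible class, and clip its estimates to $[0,1]$. Its loss and its number of audits are bounded. Letting $\omega\to0$ shows two things for every $u$. Under (H), its expected number of audits is at most $m$. Its risk under (H) is at most its worst-case risk on the admissible class.

Lemma 1 now applies with $J+10/h^2\le656M_+/\lambda^2$. The risk is $\gtrsim\lambda^2\Psi_2$, which proves (c). ∎

### B.3 Proofs of Theorem 2 and Corollary 1

**Upper bound.** By (1),
$$\mathbb E[D\widetilde LR\mid Z,A=k]=\alpha_kI_{s,r},\qquad \mathbb E[DR^2\mid Z,A=k]=I_{s,r}.$$
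Hence (4) is unbiased and has variance at most $\mathbb E[1/I_{s,r}]/(4N)$, whenever this quantity is finite.

**Existence and optimality.** Let $\beta=m/n$. The choice $s=r=\beta$ and the bound $I_{s,r}\le1$ show that the infimum in (3) lies in $[1,1/\beta]$.

The feasible set is closed, bounded and convex in $L^2(P)^2$, so it is weakly compact. The objective is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous, and a minimizer $(s^*,r^*)$ exists. Put $I^*=I_{s^*,r^*}$ and $g=1/I^*$, so that $\mathbb Eg=W$.

For a feasible $I=I_{s,r}$ and $0<x\le1/2$, compare $I^*$ with $(1-x)I^*+xI$. Optimality gives
$$\mathbb E\,\frac{I-I^*}{I^*\{(1-x)I^*+xI\}}\le0.$$
The integrand is at least $-2g$, which is integrable. Letting $x\to0$ and applying Fatou's lemma yields
$$\mathbb E[g^2I_{s,r}]\le W\quad\text{for every feasible }(s,r).\tag{9}$$

**Boundedness of $g$.** Suppose $S=\{g>\gamma\}$ has positive mass, with $\gamma\ge2$.

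If $P(S)\ge\beta$, apply (9) to $s=r=\beta\mathbf 1_S/P(S)$. This gives $\gamma^2\le W/\beta$.

Otherwise, put $x=P(S)/\beta$. Take $(s,r)=(1,1)$ on $S$ and $(1-x)(s^*,r^*)$ off $S$. This is feasible because $m\le b$. Now (9) gives
$$W\ge\mathbb E[g^2;S]+(1-x)\big(W-\mathbb E[g;S]\big).$$
It follows that $xW\ge\mathbb E[g^2-g;S]\ge P(S)\gamma^2/2$, that is, $\gamma^2\le2W/\beta$.

Together the two cases give $\|g\|_\infty^2\le\max(4,2W/\beta)\le4WN/M$.

**Lower bound.** We may assume $M\ge8$, since otherwise the claim is trivial for $C\ge2$. Use (S) with this $g$ and
$$a=M^{-1/3},\qquad h=a/(2\|g\|_\infty),\qquad \alpha_0=hg.$$
For any adaptive design and any $u$, the functions
$$s(z)=\frac1n\sum_i\mathbb P_u(D_i=1\mid Z_i=z),\qquad r(z)=\frac1n\sum_i\mathbb P_u(D_iG_i=1\mid Z_i=z)$$
are feasible. By (9), $J\le(1-a)^{-3}NW$. Also $10/h^2\le160NW/(Ma^2)$. Lemma 1 gives
$$\mathcal R(f,0)\ge\frac{W}{4N}\Big\{(1-M^{-1/3})^{-3}+160M^{-1/3}\Big\}^{-1}.$$
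This proves Theorem 2. ∎

**Proof of Corollary 1.** When $b=n$, taking $s=1$ is optimal. For $0<\tau\le1/2$, the stated $r$ minimizes $1/I_{1,r}+r/\tau^2$ pointwise over $[0,1]$. It gives $I_{1,r}=\max(f^2,\tau\sqrt{1-f^2})$. It therefore solves (3) whenever $\mathbb Er=m/n$.

The mean $\mathbb Er$ is continuous and increasing in $\tau$, positive, and tends to zero with $\tau$. So a suitable $\tau$ exists for small $m/n$, and $\tau\to0$. Substituting $f=\sqrt\tau\,x$ and using dominated convergence,
$$\frac mn\sim p(0)\tau^{3/2}\int(1-x^2)_+\,dx=\tfrac43p(0)\tau^{3/2},\qquad W\sim\frac{p(0)}{\sqrt\tau}\int\frac{dx}{\max(1,x^2)}=\frac{4p(0)}{\sqrt\tau}.$$
Eliminate $\tau$ and apply Theorem 2. ∎

### B.4 Proof of Theorem 3

Let $f=\mu_\vartheta$ with $\theta_{\min}\le\|\vartheta\|\le2\theta_{\max}$. Then $|f|\asymp|\vartheta^\top X|$. By Assumption 1, $\vartheta^\top X$ has a density that is bounded above, and bounded below near zero, uniformly in $\vartheta$. Integration gives, for $0<t\le1$,
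$$F(t)\asymp t,\qquad \mathbb Ef_t^{-1}\asymp\log(e/t),\qquad \mathbb Ef_t^{-2}\asymp1/t.\tag{10}$$

**Lower bound: the last two terms.** Fix $\theta$ and take $f=\mu_\theta$. The families used for Theorem 1(b) have $\alpha_k\in[1/4,3/4]$, so they satisfy Assumption 1. Since $M_+\le B\le N$, both $t_1$ and $t_2$ are at most one. By (10), $t_2\asymp(M_+/N)^{1/3}$ and
$$\Psi_1\asymp\log^2(eB/M_+)/B,\qquad \Psi_2\asymp N^{-2/3}M_+^{-1/3}.$$

**Lower bound: the term $1/m$.** Let $\|\theta\|=\theta_{\min}$ and $\theta'=(1+h)\theta$, with $0<h\le\min(1,\theta_{\max}/\theta_{\min}-1)$. Compare the two laws
$$\big(\mu_\theta,\ \alpha_k=1/2\big)\qquad\text{and}\qquad\big(\mu_{\theta'},\ \alpha_k'=\mu_\theta/(2\mu_{\theta'})\big).$$
Set $\alpha_k'=1/2$ on the null set $\theta^\top X=0$.

Concavity of $\tanh$ on $[0,\infty)$ gives $1\le\mu_{\theta'}/\mu_\theta\le1+h$. So both laws satisfy Assumption 1. Moreover,
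$$\partial_h\log\tanh((1+h)x/2)=\frac{x}{\sinh((1+h)x)}\gtrsim1\qquad(0<x\le\theta_{\min}).$$
Hence every $\rho_k$ differs by $\gtrsim h$ between the two laws.

By (1), an annotation of a comparison not yet audited has the same distribution under both laws. The joint probabilities of $(L^*,L_k)$ are bounded below and differ by $O(h)$. Every other query therefore has conditional Kullback–Leibler divergence $O(h^2)$. There are at most $2\sum_iG_i$ such queries.

By the chain rule, the transcripts have divergence $O(mh^2)$. Take $h$ to be a small multiple of $m^{-1/2}$. Pinsker's inequality bounds the total variation distance by $1/2$, and the two-point bound gives risk $\gtrsim1/m$.

**Upper bound: Stage 1.** For $m<3$ the bound is trivial, so assume $m\ge3$.

On the ball $\|\theta\|\le\theta_{\max}$, the Hessian of the average negative log-likelihood dominates a constant multiple of the sample second-moment matrix $\widehat\Sigma$. Its mean $\Sigma$ has least eigenvalue $\gtrsim1$. A fourth-moment Markov bound shows that $\widehat\Sigma\succeq\Sigma/2$ except with probability $O(m^{-2})$.

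On that event, strong convexity bounds the estimation error by a constant times the norm of the average score at $\theta$. That average consists of bounded, centered, independent vectors, so its fourth moment is $O(m^{-2})$. Off that event the error is bounded. Moving to a nearest point of $\Theta$ at most doubles the error. With $\Delta=\theta-\widehat\theta$, we obtain
$$\mathbb E\|\Delta\|^4\lesssim m^{-2}.\tag{11}$$

**Stage 2.** From (5),
$$t\le1,\qquad 1/m\le t^2,\qquad m/n\le t^3,\qquad m/b\le t^2.\tag{12}$$
Choose $C_1\ge1$ such that $P(\mathcal B)\le C_1t$ for all $\widehat\theta\in\Theta$ and all $t$. Then $r\le s$, and the stage uses at most a third of each budget.

Condition on $\widehat\theta$. By (1),
$$\mathbb EU=t^{-1}\mathbb E\big[\mathbf 1_{\mathcal B}\,\bar\alpha V(\mu_\theta-\mu_{\widehat\theta})\big],\qquad H:=\mathbb E\widehat H=(2t)^{-1}\mathbb E\big[\mathbf 1_{\mathcal B}\,\bar\alpha VV^\top\big].$$
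The band contains the cylinder
$$|\widehat\theta^\top x|/\|\widehat\theta\|\le\min(t/\theta_{\max},r_0/2),\qquad\|\Pi x\|\le r_0/2,$$
on which the density is at least $c_0$. Since $\bar\alpha\ge\alpha_{\min}$, it follows that $H\succeq c_1\Pi$ for a constant $c_1>0$. This defines $c_1$.

On the band, $\Delta^\top X=V^\top\Pi\Delta+O(t\|\Delta\|)$. Between $\widehat\theta^\top X$ and $\theta^\top X$, the derivative of $\tanh(\cdot/2)$ is $\frac12+O(t+\|\Delta\|)$. The mean value theorem therefore gives
$$\|\mathbb EU-H\Pi\Delta\|\lesssim t\|\Delta\|+\|\Delta\|^2.$$
On the band we also have $|\mu_{\widehat\theta}|\le t$. By independence and (12),
$$\mathbb E\|U-\mathbb EU\|^2\lesssim\frac1{nt}\Big(\frac1s+\frac{t^2}{r}\Big)\lesssim\frac1{nt}+\frac1b+\frac{t^2}{m}\lesssim\frac{t^2}m,\qquad \mathbb E\|\widehat H-H\|_F^2\lesssim\frac1{ntr}\lesssim\frac1m.$$

Raising the eigenvalues is a Frobenius projection onto a convex set that contains $H$. Hence $\|\widetilde H-H\|_F\le\|\widehat H-H\|_F$. The ball of radius $\theta_{\max}$ contains $\Pi\Delta=\Pi\theta$, so projecting onto it cannot increase the error. Finally,
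$$\widetilde H^{-1}U-\Pi\Delta=\widetilde H^{-1}\big\{(U-H\Pi\Delta)+(H-\widetilde H)\Pi\Delta\big\},\qquad \|\widetilde H^{-1}\|\le1/c_1 .$$
Removing the conditioning and using (11) and (12),
$$\mathbb E\|\widehat\Delta-\Pi\Delta\|^2\lesssim\frac{t^2}{m}+\Big(t^2+\frac1m\Big)\mathbb E\|\Delta\|^2+\mathbb E\|\Delta\|^4\lesssim\frac{t^2}m.$$

Write $\Delta=\kappa\widehat\theta+\Pi\Delta$, so that $|\kappa|\lesssim\|\Delta\|\lesssim1$. Then
$$\theta-\widetilde\theta=\kappa\widetilde\theta+\Gamma,\qquad \Gamma=(1+\kappa)(\Pi\Delta-\widehat\Delta)-\kappa\Pi\Delta.$$
The preceding bounds yield
$$\mathbb E\kappa^2\lesssim1/m,\qquad\mathbb E\|\Gamma\|^2\lesssim t^2/m.\tag{13}$$

**Stage 3.** Since $\widehat\Delta\perp\widehat\theta$, we have $\theta_{\min}\le\|\widetilde\theta\|\le2\theta_{\max}$. So (10) applies to $f=\mu_{\widetilde\theta}$. Moreover,
$$|\mu_\theta-f|\le\tfrac12|(\theta-\widetilde\theta)^\top X|\lesssim|\kappa||f|+\|\Gamma\|.$$
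Apply (7) conditionally on the first two stages. Its last term is $\lesssim\kappa^2+\|\Gamma\|^2/t^2$, which has mean $O(1/m)$ by (13). Therefore
$$\mathbb E(\widehat\rho_k-\rho_k)^2\lesssim\frac1m+\frac{t^2}{M_+}+\frac{\log^2(e/t)}{B}+\frac1{Nt}.$$
By (5),
$$\frac{t^2}{M_+}\le\frac1m+\frac{1}{N^{2/3}M_+^{1/3}}+\frac1B,\qquad \frac1{Nt}\le\frac1{N^{2/3}M_+^{1/3}},\qquad \log\frac et\le\log\frac{eB}{M_+}.$$
These bounds give the stated rate. ∎

### B.5 Proof of Proposition 1

(a) Condition on any independent data used to fit $h_k$. When $\varepsilon_k\equiv1/4$, all four joint probabilities of $(L^*,L_k)$ given $Z$ are bounded below. The error indicator therefore has conditional variance $\gtrsim1$ given $(Z,L_k)$.

Let $r_k=q(k\mid Z)\pi(Z,k,L_k)$ and $m_k=n\mathbb Er_k$, so that $\sum_km_k\le m$. Conditioning on $(Z,A,\widetilde L,G)$ shows that a summand of (6) has variance
$$\gtrsim\mathbb E\big[\mathbf 1\{A=k\}G/r_k^2\big]=\mathbb E[1/r_k]\ge n/m_k.$$
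The risk is thus $\gtrsim K^{-1}\sum_k1/m_k\ge K/m$.

(b) Use family (S) with $f=\mu_\theta$, $\alpha_0=1/2$, $h=1/4$ and $g=\mathbf 1\{|f|<t\}$, where
$$t=\max\{(M/N)^{1/2},N^{-1/3}\}\le1.$$
By (10), $\mathbb Eg\asymp t$ and $J\lesssim Nt^3+\Lambda Mt$. The choice of $t$ gives $Mt\le Nt^3$ and $1\le Nt^3$. Lemma 1 then gives risk $\gtrsim1/(\Lambda Nt)$, which is the claim. ∎
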